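# SEQUENTIAL BARYCENTER PRIORS AND LOG-PERIODIC POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the large-sample behavior of the posterior for the sequential barycenter priors of Hill and Monticino. The base measure is assumed to have a continuous positive density, and the data a piecewise continuous density bounded away from zero and infinity. Along sample sizes $n$ for which $\log_2 n$ converges modulo one, the posterior satisfies a large deviation principle. Its rate is a Kullback–Leibler divergence plus a term built from a log-periodic function $\Phi$, which depends only on the base measure. If $\Phi$ is constant, the posterior is consistent at every such density whose mean the prior allows. Otherwise it is inconsistent at every positive Lipschitz density other than the uniform. The second alternative is proved to hold for the Beta$(a,a)$ base measures with $a$ large, whatever distribution is prescribed for the mean, although the resulting error is very small.

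*Mathematics Subject Classification.* Primary 62G20, 60G57. Secondary 60F10.

*Key words and phrases.* Sequential barycenter arrays, random probability measures, posterior consistency, large deviations, log-periodic oscillation.

## 1. Introduction.

The aim of this article is to find out what a sequential barycenter prior learns from a large sample. These priors $B_{(\mu_0,\mu)}$ were introduced by Hill and Monticino (1998) in order to prescribe the distribution $\mu_0$ of the mean; the base measure $\mu$ governs the successive conditional means. Prescribing the mean remains an active problem (e.g., Kessler, Hoff and Dunson (2015), Gaffi, Lijoi and Prünster (2025), and Jara and Sing-Long (2025), who use finite barycenter arrays as mixing distributions). Ferguson (1974) asked that a prior have large support and a manageable posterior. Large support is known for $B_{(\mu_0,\mu)}$, but even the consistency of its posterior appears not to have been decided.

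Suppose that $\mu$ has a continuous positive density, and that the data have a piecewise continuous density bounded away from $0$ and $\infty$. It is shown below that the posterior is then governed by one continuous function $\Phi=\Phi_\mu$ with $\Phi(2t)=\Phi(t)$. If $\Phi$ is constant, the posterior is consistent whenever the true mean is in the support of $\mu_0$. If not, then for *every* positive, nonconstant Lipschitz density, some weak neighborhood of the truth has exponentially small posterior probability whenever $n$ is large and $\log_2n$ modulo one lies in a certain interval. For $\mu=\text{Beta}(a,a)$, the function $\Phi$ is computed asymptotically as $a\to\infty$, and it is not constant.

The mechanism is as follows. The barycenters of a smooth distribution nearly bisect small intervals. The logarithm of the number of observations in an interval is therefore preserved modulo $\log 2$ from one level to the next, and the marginal likelihood of the fine structure of the sample depends on this phase. Moving a coarse barycenter by $\epsilon$ costs order $n\epsilon^2$ in fit, but it shifts the phases and can gain order $n\epsilon$.

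By contrast, tail-free priors with full support are consistent everywhere (Freedman (1963), Fabius (1964)), and the rate function of a Dirichlet posterior is the divergence alone (Ganesh and O'Connell (2000)). Inconsistency of natural priors is known for location problems (Diaconis and Freedman (1986)), and for the discrete two-parameter Poisson–Dirichlet prior at continuous distributions (James (2008)). Here the prior is carried by continuous distributions, and the cause is different. It resembles the periodic fluctuations of digital trees, whose Mellin transform analysis (cf. Flajolet, Gourdon and Dumas (1995)) is borrowed in Lemma 4.2. The existence of $\Phi$ follows the usual pattern of subadditive arguments (cf. Kingman (1968)).

Section 2 describes the likelihood, Section 3 proves the large deviation principle, and Section 4 computes $\Phi$ for concentrated Beta measures. Section 5 contains the consistency and inconsistency theorems. Which alternative holds for uniform $\mu$ is left open.

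## 2. Sequential Barycenter Likelihoods.

Throughout, $\mu_0$ is any probability measure on $(0,1)$, and $\mu$ has a density $h$ which is continuous and positive on $(0,1)$. Lebesgue measure on $[0,1]$ is $\lambda$, Kullback–Leibler divergence is $KL$, and $\bar u=1-u$. Let $\mathcal T$ be the tree of finite binary words, and let $|v|$ be the level (length) of $v$.

**Definition 2.1.** An **array** is a point $U=(U_v)$ of the compact space $\mathcal A=[0,1]^{\mathcal T}$. Its **cells** $I_v$ and **barycenters** $b_v$ are defined by $I_\emptyset=[0,1]$ and the rule that $b_v$ cuts $I_v$ into a left part $I_{v0}$, of length $U_v|I_v|$, and a right part $I_{v1}$. The array is **proper** if all $U_v\in(0,1)$. Its **masses** are then $m_\emptyset=1$, $m_{v0}=p_vm_v$ and $m_{v1}=\bar p_vm_v$, where

$$p_v=\frac{b_{v1}-b_v}{b_{v1}-b_{v0}}=\frac{\bar U_vU_{v1}}{U_v\bar U_{v0}+\bar U_vU_{v1}}.\tag{2.1}$$

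The masses define a probability $m$ on infinite branches, under which the barycenters form a martingale. Let $F_U$ be the law of its limit.

Let $\Pi$ be the law of $U$ when $U_\emptyset\sim\mu_0$ and all $\bar U_{v0},U_{v1}\sim\mu$, independently. Then $B_{(\mu_0,\mu)}$ is the law of $F_U$. By Hill and Monticino (1998, Section 3), $F_U$ is almost surely continuous, and its law has full weak support if $\mu_0$ has full support. In particular, almost surely $F_U(I_v)=m_v$ and $b_v$ is the $F_U$-barycenter of $I_v$, so that $\{b_v\}$ is the sequential barycenter array (SBA) of $F_U$.

**Example 2.2.** For proper $U$, let $U^k$ be obtained by replacing all entries of level at least $k$ by $\frac12$. Such arrays are called **flat**. The measure $F_{U^k}$ has a density $g_k$ which is constant on the cells of level $k$. Its conditional density on a cell $I_v$ of level $k-1$ is a rescaled copy of $q_{U_v}$, where $q_u=\bar u/u$ on $[0,u]$ and $q_u=u/\bar u$ on $(u,1]$.

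**Notation.** For a finite set $x\subset[0,1]$ with $N$ points, $N_v$ is the number of points in $I_v$, and $x_v$ is $x\cap I_v$ rescaled to $[0,1]$. The law of the Poisson process with intensity $s\lambda$ is $Q_s$. The law of the Poisson process with random intensity $sF_U$, given $U_\emptyset=u$, is $M_s^u$.

**Lemma 2.3.** *Given $U_\emptyset=u$, a sample of size $N$ from $F_U$ has a Lebesgue density $z(x|u)$. With $z(\emptyset|u)=1$, this is also $dM_s^u/dQ_s$, and for every $k$,*

$$z(x|u)=E\Big[\prod_{|v|=k}\Big(\frac{m_v}{|I_v|}\Big)^{N_v}z(x_v|U_v)\ \Big|\ U_\emptyset=u\Big].\tag{2.2}$$

*Proof.* Consider one observation, falling in $I_0$, say. Condition on its cell of level two, on its relative position in that cell, and on all entries but $U_0$. The observation is then a nonconstant affine function of $U_0$, whose conditional law has a density. This settles $N=1$.

In general, the $N$ observations almost surely lie in distinct cells of some level $k$. Given these cells and the entries through level $k$, they are independent with absolutely continuous laws. Conditioning on the same entries gives (2.2). □

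For $W\subset\mathcal A$, let $z_W(x|u)$ be the part of $z(x|u)$ contributed by $\{U\in W\}$, and let $z_W(x)=\int z_W(x|u)\,d\mu_0(u)$. The posterior is $\Pi(W|x)=z_W(x)/z_{\mathcal A}(x)$. By (2.2) and the next lemma, the denominator is positive almost everywhere, so no choice of version is involved in what follows.

**Lemma 2.4.** *Let $c_\mu=1+\log^+(1/\min_{[1/3,2/3]}h)$. If $u\in[\frac14,\frac34]$ and $X$ consists of $N$ independent uniform points, then $\|\log z(X|u)\|_4\le Cc_\mu N^2$, with $C$ absolute.*

*Proof.* Since $Ez=1$, only the negative part needs attention. Let $\zeta(x)=3\int_{1/3}^{2/3}z(x|u)\,du$. By (2.2),

$$z(x|u)\ge e^{-Cc_\mu N}\zeta(x_0)\zeta(x_1).\tag{2.3}$$

If the entries of levels $1$ to $7$ lie in $[\frac13,\frac23]$, a point of $I_{0111111}$ has the form $uY$ with $Y>0.9$. So the law of one observation dominates $e^{-Cc_\mu}$ times the law of $uY$, where $Y\in[0.9,1]$ has a law not depending on $u$. Integration over $u$ gives $\zeta(\{y\})\ge e^{-Cc_\mu}$ for almost all $y\in[0.4,0.6]$.

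Now take an array of independent entries uniform on $[\frac13,\frac23]$. Let $k_i$ be the first level at which $X_i$ is alone in its cell and lies in the middle fifth of that cell. Iterating (2.3) and applying Jensen's inequality,

$$-\log\zeta(X)\le Cc_\mu\sum_iE[1+k_i\mid X].$$

Seven levels below any cell there is a subcell, of relative length at least $3^{-7}$, inside its middle fifth. Hence $\Pr[k_i>2k]\le N(2/3)^k+(1-3^{-7})^{\lfloor k/7\rfloor}$, and $\|k_i\|_4\le CN$. One more use of (2.3) completes the proof. □

## 3. Posterior SBA Distributions.

Call a distribution $P$ on $[0,1]$ **regular** if it has a piecewise continuous density $f$ bounded away from $0$ and $\infty$. Say that $s\to\infty$ **with phase** $t>0$ if $s=2^lt'$, where the integer $l\to\infty$ and $t'\to t$. In this section $P$ is regular, and constants may depend on $\mu$.

**Definition 3.1.** For proper $U$, let

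$$H_k(U)=\sum_{|v|=k}P(I_v)\log\frac{P(I_v)}{m_v},\qquad H(U)=\lim_kH_k(U).$$

The array $U$ is **admissible** if it is proper, $\max_{|v|=k}|I_v|\to0$, and $H(U)<\infty$. Given a bounded function $\Phi$, set

$$J_t(U)=J_t^P(U)=H(U)+\limsup_k\sum_{|v|=k}P(I_v)\,\Phi(tP(I_v))$$

for admissible $U$, and $J_t(U)=\infty$ otherwise. Let $\mathcal A_0=\{U:U_\emptyset\in supp(\mu_0)\}$.

**Theorem 3.2.** *There is a continuous function $\Phi\ge0$ on $(0,\infty)$, depending only on $\mu$ and satisfying $\Phi(2t)=\Phi(t)$, with the following properties. For every regular $P$, the function $J_t$ is lower semicontinuous. If $X_1,X_2,\dots$ are iid $P$ and $n\to\infty$ with phase $t$, then in probability,*

$$\liminf\ -\tfrac1n\log\Pi(W|X_1,\dots,X_n)\ge\inf_WJ_t-\min_{\mathcal A_0}J_t\quad\text{for }W\text{ closed in }\mathcal A_0,$$

$$\limsup\ -\tfrac1n\log\Pi(W|X_1,\dots,X_n)\le\inf_WJ_t-\min_{\mathcal A_0}J_t\quad\text{for }W\text{ open in }\mathcal A_0.$$

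The proof is carried out for Poisson samples. Let $D(s,u)=KL(Q_s,M_s^u)$. For $j\ge3$, let $d_j(s)$ be the average of $D(s,u)$ over $|u-\frac12|\le2^{-j}$. This is finite and continuous by Lemma 2.4, and nondecreasing in $s$ because thinning reduces divergence. Put

$$\Phi_j(t)=\frac{d_j(2^jt\,e^{4/2^j})}{2^jt}.$$

For a flat array $A=A^k$, let $r_A(y)=2^k|I_v|f(y)$ when $y\in I_v$ and $|v|=k$.

**Lemma 3.3.** *Let $W$ be a neighborhood of a flat array $A$. Let $s\to\infty$ with phase $t$, let $u\to A_\emptyset$, and let $X$ be Poisson with intensity $sP$. For each $j\ge 3$,*

$$-\frac1s\log\frac{z_W(X|u)}{\prod f(X_i)}\le KL(P,F_A)+\int\Phi_j(tr_A)\,dP+Cj2^{-j}\Big(1+\frac1t\Big)+o(1),\tag{3.1}$$

*where $o(1)$ tends to $0$ in $L^1$. Moreover,*

$$D(s,u)\le Cs\qquad\text{for }s>0,\ u\in[\tfrac14,\tfrac34].\tag{3.2}$$

*Proof.* Write $s=2^lt'$. For $1\le|v|\le l-j$, draw $U_v$ uniformly and independently within $2^{|v|-l}$ of $A_v$. For large $l$ this forces $U\in W$, and this law has divergence at most $Cj2^{l-j}$ from the prior. By (2.2) and Jensen's inequality, $s$ times the left side of (3.1) is at most

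$$Cj2^{l-j}+E_U\sum_{|v|=l-j}\Big[\sum_{X_i\in I_v}\log\frac{f(X_i)|I_v|}{m_v}-\log z(X_v|U_v)\Big].$$

Given $U$, the brackets are independent, and they have bounded second moments by Lemma 2.4. The sum may therefore be replaced by its mean, with an error $o(s)$ in $L^1$.

The lengths $|I_v|$ and masses $m_v$ differ from those of $A$ by factors $e^{O(2^{-j})}$, and the positions of the cells differ by $o(1)$. So the first terms in the brackets contribute $s[KL(P,F_A)+O(2^{-j})+o(1)]$.

Outside a vanishing fraction of the cells, $X_v$ has intensity uniformly within $o(1)$ of a constant. This constant is at most $2^jtr_Ae^{4/2^j}$, with $r_A$ evaluated on the corresponding cell of $A$. By Lemma 2.4, replacing the intensity by the constant changes the mean of $\log z$ by $o(1)$. Since $U_v$ is independent of $I_v$, the second terms contribute at most $s$ times a Riemann sum for $\int\Phi_j(tr_A)\,dP$, plus $o(s)$. This proves (3.1).

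The same construction with $P=\lambda$, $A_\emptyset=u$, all other $A_v=\frac12$, and $j=3$ gives (3.2) for large $s$. For bounded $s$, use Lemma 2.4. □

**Proposition 3.4.** *The limit $\Phi=\lim_j\Phi_j$ exists and is continuous, and $\Phi(2t)=\Phi(t)$. The right side of (3.1) may be replaced by $J_t(A)+o(1)$, and*

$$\Phi(t)\le J_t^\lambda(A)\qquad\text{for every flat }A.\tag{3.3}$$

*If $s=2^lt'$ has phase $t$, if $X\sim Q_s$, and if $u$ is independent of $X$ and uniform within $2^{-l}$ of $\frac12$, then*

$$-s^{-1}\log z(X|u)\to\Phi(t)\quad\text{in }L^1.\tag{3.4}$$

*Proof.* Take expectations in (3.1) with $P=\lambda$ and $A\equiv\frac12$. For every integer $i$,

$$\limsup_l\Phi_l(2^it)\le\Phi_j(t)+Cj2^{-j}(1+1/t).\tag{3.5}$$

So $\Phi$ exists and is invariant under doubling. By (3.2) the $\Phi_j$ are uniformly bounded. Letting $j\to\infty$, the right side of (3.1) may be replaced by

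$$KL(P,F_A)+\int\Phi(tr_A)\,dP+o(1).\tag{3.6}$$

Apply this with $P=\lambda$ to the array with root entry $\frac12$, whose left subtree is $A$ and whose right subtree is the mirror image of $A$. By (2.1) each half has mass $\frac12$, so

$$\Phi(t)\le KL(\lambda,F_A)+\int\Phi(tr_A)\,d\lambda.$$

In particular, let all cells of level $k$ but the first have length $(1+\delta)2^{-k}$. As $\delta\to0$ from either side, this yields $\Phi(t)\le\Phi((1+\delta)t)+C2^{-k}+o(1)$, uniformly in $t$. Since $k$ is arbitrary, $\Phi$ is continuous. It follows that (3.6) equals $J_t(A)+o(1)$, which also gives (3.3).

Finally, the variable in (3.4) is at most $\Phi(t)+o(1)$, the error tending to zero in $L^1$. Its mean $d_l(s)/s$ is at least $\Phi(t)-o(1)$, by (3.5) and continuity. These two facts imply (3.4). □

**Lemma 3.5.** *Let $0<\delta\le\frac18$, and let $s\to\infty$ with phase $t$. There are events $E_s$ with $Q_s(E_s)\to1$ and*

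$$\int_{|u-1/2|\le\delta}M_s^u(E_s)\,du\le e^{-s(\Phi(t)-C\delta)}.$$

*Proof.* Let $z^\delta(x)=\int_{|u-1/2|\le\delta}z(x|u)\,du$. For $|u-\frac12|\le\delta$, (2.2) gives

$$z(x|u)\ge ce^{-C'\delta N}z^\delta(x_0)z^\delta(x_1).$$

Take $X$ and $u$ as in (3.4), with $2s$ in place of $s$. The two rescaled halves of $X$ have joint law within $o(1)$ of $Q_s\times Q_s$ in total variation. Let $E_s=\{z^\delta\le e^{-s(\Phi(t)-2C'\delta)}\}$. If $Q_s(E_s^c)$ did not tend to zero, then neither would the probability that both halves fall in $E_s^c$, contradicting (3.4). □

**Lemma 3.6.** *If $U$ is admissible, then $U_v\to\frac12$ along $P$-almost every branch, and $\limsup_kJ_t(U^k)=J_t(U)$. In particular, (3.3) holds for all arrays.*

*Proof.* Regard $P$ as a measure on branches. Since $KL(P,m)=H(U)<\infty$, the absolutely continuous part of $m$ with respect to $P$ has positive density. By martingale differentiation, along $P$-almost every branch the conditional laws of $m$ and $P$ on the current cell merge in total variation. The latter becomes uniform after rescaling. Since $b_v$ is the conditional mean under $m$, it follows that $U_v\to\frac12$.

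By Example 2.2, $H(U^{k+1})-H_k(U)$ is the $P$-average, over $|v|=k$, of the divergence of $P(\cdot|I_v)$ from the rescaled $q_{U_v}$. These divergences tend to zero almost surely, and are at most $C-\log(U_v\bar U_v)$, where $C$ now depends on $P$.

This bound is uniformly integrable. Indeed, by Markov's inequality, the half of $I_v$ farther from $b_v$ has conditional $m$-mass at most $2\min(U_v,\bar U_v)$. So the conditional divergence of $P$ from $m$ in this cell is at least $-c\log(U_v\bar U_v)-C$, and these conditional divergences have average $H(U)-H_k(U)\to0$.

Thus $H(U^k)\to H(U)$. The terms involving $\Phi$ match by the continuity of $\Phi$ and the piecewise continuity of $f$. □

The next lemma is the converse of Lemma 3.3. Its main difficulty is that the posterior may adapt the endpoints of its cells to the data.

**Lemma 3.7.** *Let $U^*\in\mathcal A$ and $c<J_t(U^*)$, and let $s\to\infty$ with phase $t$. There are a neighborhood $W$ of $U^*$ and randomized tests such that*

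(i) *a Poisson sample with intensity $sP$ passes with probability tending to one;*

(ii) *under the prior, for large $s$ and uniformly in $U_\emptyset$, the probability that $U\in W$ and a Poisson sample with intensity $sF_U$ passes is at most $e^{-cs}$.*

*Proof.* Every test will require that the number of points in $[0,y]$ be within $s^{3/4}$ of $sP[0,y]$ for all $y$. Call this the count condition.

Suppose $U^*$ is improper, or its cells do not shrink uniformly. Then there is an $\ell>0$ such that, for every $\eta>0$, some cell of length at least $\ell$ has $\min(U_v^*,\bar U_v^*)<\eta$. For all $U$ near $U^*$, a fixed interval of length $\ell/3$ then has $F_U$-mass at most $2\eta$. For small $\eta$, the count condition gives (ii). If $U^*$ is proper and $H(U^*)=\infty$, then (3.7) below, used with no good cells, gives (ii). So assume that $U^*$ is admissible.

*The test.* Fix $\epsilon>0$, and choose $\delta$ in Lemma 3.5 with $C\delta<\epsilon$. Then choose in turn a large integer $R$, a small $\eta>0$, and a large level $k$. Call a word $v$ of level $k$ **good** if $|U^*_{vw}-\frac12|<\eta$ for all $|w|\le R$, and $\sup f\le(1+\epsilon)\inf f$ on $I_v^*$. By Lemma 3.6, the good cells have total $P$-measure tending to one with $k$. Put $P_v=|I_v^*|\inf_{I_v^*}f$ for good $v$, and $P_v=P(I_v^*)$ otherwise.

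For good $v$, keep each point $X_i\in I_v^*$ with probability $\inf_{I_v^*}f/f(X_i)$, and rescale $I_v^*$ to $[0,1]$. Under $P$, the result $X'$ has law $Q_{s'}$, where $s'=sP_v$. For $0<y<\frac12<y'<1$, let $\kappa_{y,y'}$ be the probability that $E_{s'}$ occurs when the points of $X'$ outside $[y,y']$ are replaced by fresh Poisson points. The test requires, for each good $v$, that $\kappa_{y,y'}\ge\frac12$ for almost every $(y,y')$.

Cairoli's (1970) inequality states that

$$E\sup_{i,j}E[Z|\mathcal F_i\vee\mathcal G_j]^2\le16EZ^2$$

for independent, countably indexed filtrations $(\mathcal F_i)$ and $(\mathcal G_j)$. Apply it to the indicator of $E_{s'}^c$ and the filtrations generated by the points in $[y,\frac12]$ and in $[\frac12,y']$. The essential supremum is almost surely the supremum along an independent uniform sequence of pairs $(y,y')$. So the requirement fails with probability at most $64Q_{s'}(E_{s'}^c)$, which proves (i).

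*The masses.* For $U\in W$, change the total intensity of each cell of level $k$ from $sm_v$ to $sP_v$. If $W$ is small and the count condition holds, the density of the original law with respect to the changed one is

$$\prod_{|v|=k}(m_v/P_v)^{N_v}e^{-s(m_v-P_v)}\le e^{-s(H_k(U^*)-2\epsilon)}.\tag{3.7}$$

Under the changed law, given the entries above level $k$, the cells of level $k$ are independent.

*One good cell.* Work in the coordinates in which $I_v^*=[0,1]$. For $W$ small, the endpoints of $I_v$ are within $\eta$ of $0$ and $1$, and

$$|U_{vw}-\tfrac12|<\eta\qquad\text{for }|w|\le R.\tag{3.8}$$

Let $b=(b_{vw})_{|w|\le R}$. Let $[y,y']$ be the union of the cells $I_{vw}$ with $|w|=R$, omitting the two outer ones. The joint law of $(X',y,y')$ is absolutely continuous with respect to the product of $Q_{s'}$ and Lebesgue measure. So passing the test almost surely implies $\kappa_{y,y'}\ge\frac12$ for this particular pair. That event involves only points of $I_v$, and omitting the thinning costs at most a factor $e^{\epsilon s'}$ in bounding its probability.

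Now regard the same $b$ as the first barycenters of an array on $[0,1]$, instead of on $I_v$. For $\eta$ small, the new entries are within $\delta$ of $\frac12$. By the first expression in (2.1), the masses depend only on $b$. Hence, given $b$, the points in $[y,y']$ have the same law in the old model and the new.

In the new model the two outer cells have lengths and masses of order $2^{-R}$. By (3.2) and Markov's inequality, the likelihood ratio of the data in these cells with respect to $Q_{s'}$ exceeds $e^{-\epsilon s'}$ with $Q_{s'}$-probability at least $\frac34$, provided $R$ was chosen large. Therefore

$$\Pr\nolimits_{\rm new}[E_{s'}\mid b]\ge\tfrac14e^{-\epsilon s'}\Pr\nolimits_{\rm old}[\kappa_{y,y'}\ge\tfrac12\mid b].$$

Give the new root entry Lebesgue measure. On (3.8), the old and new densities of $b$ have bounded ratio. Integrating over $b$ and using Lemma 3.5, the probability that (3.8) holds and $\kappa_{y,y'}\ge\frac12$ is at most $e^{-s'(\Phi(tP_v)-4\epsilon)}$ for large $s$.

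Multiplying over the good cells and using (3.7) gives (ii) with exponent

$$H_k(U^*)+\sum_{v\ \rm good}P_v\Phi(tP_v)-6\epsilon.$$

This exceeds $c$ for $\epsilon$ small and a suitable large $k$. □

*Proof of Theorem 3.2.* Let $Z_W=z_W(X)/\prod f(X_i)$, first for a Poisson sample. If $W$ is closed and $c<\inf_WJ_t$, cover $W$ by finitely many of the neighborhoods in Lemma 3.7. Markov's inequality gives $-s^{-1}\log Z_W\ge c-o(1)$ in probability.

If $W$ is open and contains an admissible $U$, then it contains $U^k$ for large $k$. Restrict $\mu_0$ to an interval about $U_\emptyset$ which shrinks so slowly that its mass is $e^{-o(s)}$. Jensen's inequality, Proposition 3.4 and Lemma 3.6 give $-s^{-1}\log Z_W\le J_t(U)+o(1)$. Comparing this with Lemma 3.7, for a $\mu_0$ with full support, shows that $J_t$ is lower semicontinuous.

Both bounds transfer to samples of fixed size $n$. A test for a Poisson sample of mean size $n-n^{2/3}$ can be run on a random subset of the $n$ points, and this transfers the first bound. If the second failed along a subsequence, the event on which $Z_W$ is too small could be applied to $n$ points of a Poisson sample of mean size $n+n^{2/3}$. The resulting event would have true probability bounded away from zero, and prior probability, jointly with $\{U\in W\}$, at most $e^{-n(J_t(U)+\epsilon)}$ for some $\epsilon>0$. That contradicts the Poisson bound.

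Since $\Pi(W|X)=Z_W/Z_{\mathcal A_0}$, the theorem follows. □

## 4. Beta Base Measures.

In this section $\mu=\text{Beta}(a,a)$, with variance $\sigma^2=1/(8a+4)$ tending to $0$, and constants do not depend on $\sigma$. Write $e_v=U_v-\frac12=\sigma\xi_v$. For $v\ne\emptyset$, the variable $\xi_v$ is symmetric, unimodal and asymptotically standard normal. Its density is at most $Ce^{-c\xi^2}$, and at least $c$ on $[-1,1]$. Also $c_\mu\le C\sigma^{-2}$.

Call an entry **narrow** if $|e_v|\le\sigma^{0.9}$. An entry fails to be narrow with probability $\rho\le C\exp(-c\sigma^{-0.2})$. Let $E'$ denote expectation over entries conditioned to be narrow. For narrow entries, (2.1) gives

$$2(p_v-U_v)=e_{v0}+e_{v1}-4e_v+O(\sigma^{1.8}).\tag{4.1}$$

**Definition 4.1.** Define the operator $S$ on $\ell^2(\mathcal T)$ and the functions $\phi$ and $\Gamma$ by

$$(S\xi)_v=2^{-|v|/2}(\xi_{v0}+\xi_{v1}-4\xi_v),$$

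$$\phi(x)=\tfrac12\Big[\log(1+x)-\frac x{1+x}\Big],\qquad\Gamma(\tau)=\operatorname{tr}\phi(\tau SS^*).$$

Note that $\operatorname{tr}\phi(\Sigma)=KL(N(0,I),N(0,I+\Sigma))$, and that $\phi'(x)=x/(2(1+x)^2)$.

**Lemma 4.2.** *There is a smooth, nonconstant function $G$ with $G(2\tau)=G(\tau)$ and $\Gamma(\tau)=\tau G(\tau)+O(\log^2\tau)$ as $\tau\to\infty$.*

*Proof.* The normalized indicators of the levels span an $S$-invariant subspace, on which $S$ acts as

$$(S_0y)_i=2^{-i/2}(\sqrt2\,y_{i+1}-4y_i),\qquad i\ge0.$$

For a word $w$ of level $k-1$, take at each level $k+i$ the vector equal to $1$ on the words beginning with $w0$ and $-1$ on those beginning with $w1$. On the span of these vectors, $S$ acts as $2^{-k/2}S_0$. All these subspaces together decompose $\ell^2(\mathcal T)$ orthogonally.

Let $\nu_i$ be the eigenvalues of $S_0S_0^*$ in decreasing order, so that $\nu_i\le C2^{-i}$ and $\sum\nu_i=36$. The function $\gamma(\tau)=\sum_i\phi(\tau\nu_i)$ is $O(\tau^2)$ at $0$ and $O(\log^2\tau)$ at $\infty$, and

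$$\Gamma(\tau)=\gamma(\tau)+\sum_{k\ge1}2^{k-1}\gamma(2^{-k}\tau).$$

So the expansion holds with $G(\tau)=\tau^{-1}\sum_{k\in\mathbb Z}2^{k-1}\gamma(2^{-k}\tau)$.

For a nonzero multiple $\omega$ of $2\pi/\log2$, unfold this sum and integrate by parts. Since $\int_0^\infty x^{-i\omega}(1+x)^{-2}dx=\pi\omega/\sinh\pi\omega$,

$$\int_1^2G(\tau)\tau^{-i\omega}\frac{d\tau}\tau=\frac{\pi\omega}{4(1+i\omega)\sinh\pi\omega}\sum_j\nu_j^{1+i\omega}.\tag{4.2}$$

These coefficients decay exponentially, so $G$ is smooth. The sums on the right are Fourier coefficients of a nonzero, purely atomic measure on a circle, so they do not all vanish. □

**Theorem 4.3.** *As $a\to\infty$, $\sigma^{-2}\Phi(\tau/\sigma^2)\to G(\tau)$ uniformly in $\tau$. In particular, $\Phi$ is nonconstant for all sufficiently large $a$.*

The next three lemmas prepare the upper bound. They show that cells with far fewer than $\sigma^{-2}$ observations contribute negligibly.

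**Lemma 4.4.** *For $\sigma$ small and $u$ narrow, $\ell(y)=\log(z(\{y\}|u)/q_u(y))$ satisfies $\int\ell^2\le\sigma^{2.8}$ and $|\int\ell|\le\sigma^{2.2}$.*

*Proof.* Let $K=\lceil\log^2\sigma\rceil$ and $g=E'g_K$. For narrow entries, $g_{k+1}/g_k=1+O(\sigma^{0.9})$, so $g\to1$ uniformly. By symmetry, the average of this ratio over the entries of level $k$ is $1+O(\sigma^{1.8})$, except on the middle fraction $2\sigma^{0.9}$ of each cell of level $k$, where it is $1+O(\sigma)$. Hence $\|g-q_u\|_2\le CK\sigma^{1.45}$, and

$$\int\log\frac g{q_u}=\int(g-q_u)\Big(\frac1{q_u}-1\Big)+O(K^2\sigma^{2.9})=O(K\sigma^{2.35}).$$

It now suffices to show that $\int|z(\{y\}|u)-g(y)|\,dy\le\sigma^{100}$. For then the two densities differ by at most $\sigma^{50}$ outside a set of measure $\sigma^{50}$, and that set is negligible by Lemma 2.4 and Hölder's inequality.

Except with probability $2^K\rho$, all entries above level $K$ are narrow. Couple a point from $F_U$ with a point from $g_K$ so that they lie in the same cell of level $K-1$. Suppose they lie in $I_{00}$; the other three cases are alike, with distances measured from the appropriate end of $I_0$ or $I_1$. The points are $uU_0Y$ and $uU_0Y'$, where $|Y-Y'|\le(2/3)^{K-3}$, and $Y\ge3^{-K/10}$ except with probability $Ce^{-cK}$.

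With the other entries fixed, the law of $(Y,Y')$ does not depend on $U_0$. The weight $h(U_0)m_{00}$, as a function of narrow $U_0$, has total variation $O(1/\sigma)$. Integration over $U_0$ therefore makes the two laws differ by at most $C\sigma^{-1}|\log(Y/Y')|\le C\sigma^{-1}e^{-cK}$ in total variation. All these errors are smaller than any power of $\sigma$. □

**Lemma 4.5.** *There is a $\delta_0>0$ with the following property. If $\sigma$ is small and $\delta=\sigma^2s\le\delta_0$, there is a function*

$$B(x,u)\le\log z(x|u)-\sum\log q_u(x_i)$$

*such that, for $X\sim Q_s$ and an independent $u$ drawn from $\mu$ conditioned to be narrow,*

$$|EB|\le\delta(C\sqrt\delta+\sigma^{0.1}),\qquad\|B\|_2\le\sqrt\delta\,(C\sqrt\delta+\sigma^{0.3}).$$

*Proof.* Write $\alpha=|EB|/\delta$ and $\beta=\|B\|_2/\sqrt\delta$. For $s\le\sigma^{20}$, define $B$ by equality. Lemma 4.4 for one point, and Lemma 2.4 for more, give $\alpha\le C\sigma^{0.2}$ and $\beta\le C\sigma^{0.4}$.

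For larger $s$, proceed by induction. Let $B_0$ and $B_1$ be the functions already defined for the two children, and let $Z=\sum\log(g_2/q_u)(X_i)$. By (2.2) and Jensen's inequality, one may take

$$B=\{2\log(1-\rho)+E'[w(Z-\log w)]\}+E'[w(B_0+B_1)].\tag{4.3}$$

Here $E'$ acts on $(U_0,U_1)$, and $w>0$ is any weight with $E'w=1$.

Put $|e|=|e_0|+|e_1|$. There are bounded step functions $\psi_0,\psi_1$, depending only on $u$, such that $g_2/q_u-1$ differs from $e_0\psi_0+e_1\psi_1$ by $O(|e|^2)$, except on a set of length $O(|e|)$, where it differs by $O(|e|)$. Let $L$ be $\sum(e_0\psi_0+e_1\psi_1)(X_i)$ minus its mean over $X$. Let $V=Z-L$ and $\kappa=(\delta+\sigma^2)^{1/4}$. The Poisson moment formulas, the symmetry of $\mu$, and the identity $\int(g_2/q_u-1)=\int(g_2-q_u)(1/q_u-1)$ give

$$EL^2\le C\delta,\quad EL^4\le C\delta\kappa^4,\quad EV^2\le C\delta(\delta+\sigma),\quad EV=-\tfrac12EL^2+O(\delta\sigma).$$

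Let $\tilde L$ be $L$ truncated at $\pm\kappa$, and take $w=1+\tilde L$. Since $L$ is odd in $(e_0,e_1)$, $E'w=1$. The term in braces in (4.3) equals

$$O(\rho)+E'\big[V+\tilde LV+\tilde LL-\tfrac12\tilde L^2+O(|\tilde L|^3)\big].$$

Replacing $\tilde L$ by $L$ in $\tilde LL-\frac12\tilde L^2$ costs at most $CL^4/\kappa^2$, and then the terms of order $\delta$ cancel in the mean. With $\epsilon=\sqrt\delta+\sqrt\sigma$, the term in braces thus has mean $O(\delta\epsilon)$ and $L^2$ norm $O(\sqrt\delta\,\epsilon)$.

Given $u$, the variables $B_0$ and $B_1$ are independent. If $\alpha'$ and $\beta'$ are the suprema of $\alpha$ and $\beta$ over intensities at most $2s/3$, then

$$\beta\le C\epsilon+(1+\kappa)(\beta'+\sqrt\delta\,\alpha'),\qquad\alpha\le C\epsilon+C\beta'+\alpha'.$$

There are $O(\log(1/\sigma))$ steps, and $\delta$ grows geometrically, so the product of the factors $1+\kappa$ is bounded. As long as $\alpha'\le1$, the first inequality gives $\beta\le C\sqrt\delta+\sigma^{0.3}$. The second then gives $\alpha\le C\sqrt\delta+\sigma^{0.1}$, which is at most $1$ if $\delta_0$ is small. □

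Let $\chi_v$ denote the $L^2$-normalized Haar functions on $[0,1]$, positive on the left.

**Lemma 4.6.** *Fix $\tau,\eta>0$. If $\sigma^2s\to\tau$ and $|u-\frac12|\le\eta\sigma$, then $\limsup D(s,u)\le\Gamma(\tau)+8\tau\eta^2$.*

*Proof.* Pass to a subsequence along which $\xi_\emptyset$ converges. Let $X\sim Q_s$, $z=z(X|u)$, and $z_k=E_U\prod g_k(X_i)$. Take $k$ so large that $\delta=2^{1-k}\sigma^2s\le\delta_0$.

First, by (2.2) and Jensen's inequality,

$$-\log z\le o(1)-E'\Big[\sum\log g_{k+1}(X_i)+\sum_{|v|=k}B(X_v,U_v)\Big].$$

The right side is bounded in $L^2$. Since $Ez=1$, the variables $\log z$ are uniformly integrable.

Second, given the entries through level $k$, the laws with densities $z$ and $z_{k+1}$ are products over the cells of that level. At intensity $\delta/\sigma^2$, the squared Hellinger distance between corresponding factors, averaged over the narrow entry, is at most

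$$-\tfrac12E\Big[B\prod q_{U_v}(X_i)\Big]\le|EB|+\|B\|_2\Big\|\prod q_{U_v}(X_i)-1\Big\|_2\le C\delta^{3/2}+o(1).$$

Here the last norm has square at most $E'e^{17\delta\xi_v^2}-1\le C\delta$, for $k$ large. The actual intensities are smaller, and thinning reduces the distance. Squared Hellinger distance is subadditive over products, so

$$\limsup_{\sigma\to0}E|z-z_{k+1}|\le C(2^k\delta^{3/2})^{1/2},$$

which tends to $0$ as $k\to\infty$.

Third, for fixed $\xi$, (4.1) gives $g_k=1+\sigma\sum_{|v|<k}(S\xi)_v\chi_v+o(\sigma)$ in $L^2$, where $\xi_v$ is set to $0$ for $|v|\ge k$. The variables $Y_v=s^{-1/2}\sum\chi_v(X_i)$ are asymptotically independent standard normal, and

$$\sum\log g_k(X_i)=\sqrt\tau\langle S\xi,Y\rangle-\tfrac\tau2|S\xi|^2+o(1)$$

in probability, locally uniformly in $\xi$. The exponential of the left side and its limit both have mean one, so the expansion may be integrated over $\xi$.

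Thus $z_k$ converges in law to the likelihood ratio, with respect to $N(0,I)$, of a normal law with mean of length at most $4\eta\sqrt\tau$ and covariance at most $I+\tau SS^*$. The negative logarithm of this ratio has mean at most $\Gamma(\tau)+8\tau\eta^2$. Truncating the logarithm at $\pm R$ raises that mean by at most $e^{-R}$, and gives a bounded Lipschitz function of the ratio. Let $\sigma\to0$, then $k\to\infty$, then $R\to\infty$. □

The lower bound rests on the fact that a density close to the uniform cannot change many phases, however many levels it uses.

**Lemma 4.7.** *Let $\mathcal L$ be the set of leaves of a finite binary subtree, so that the cells $I_v$, $v\in\mathcal L$, partition $[0,1]$. Let $g$ be the density obtained by setting all entries strictly below $\mathcal L$ equal to $\frac12$. If $\|g-1\|_1\le\beta$, then for every $\tau$,*

$$\sum_{v\in\mathcal L}|I_v|\,G(\tau|I_v|)\ge G(\tau)-C\sqrt\beta.$$

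*Proof.* Assume $\beta$ is small. Let $\mathcal G$ be the set of internal nodes $v$ such that $|g-1|$ has average at most $\sqrt\beta$ on $I_v$ and on all its ancestors. For $v\in\mathcal G$, $|e_v|\le C\sqrt\beta$. The children of $v$ therefore have averages at most $3\sqrt\beta$, and they too satisfy $|e|\le C\sqrt\beta$.

The ratios $m_v/|I_v|$ form a $\lambda$-martingale. Stopped on leaving $\mathcal G$, it stays within $3\sqrt\beta$ of $1$. By orthogonality of its increments, $\sum_{\mathcal G}|I_v|(p_v-U_v)^2\le C\beta$.

Formula (2.1) is equivalent to

$$e_v=\tfrac12(U_v-p_v)+p_vU_ve_{v0}+\bar p_v\bar U_ve_{v1},$$

so $|e_v|\le|p_v-U_v|+U_v^2|e_{v0}|+\bar U_v^2|e_{v1}|$. For $U_v\in[\frac13,\frac23]$, the Cauchy–Schwarz inequality gives

$$e_v^2\le3(p_v-U_v)^2+\tfrac12(U_ve_{v0}^2+\bar U_ve_{v1}^2).$$

Multiplying by $|I_v|$ and summing yields $\sum_{\mathcal G}|I_v|e_v^2\le C\beta$.

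By symmetry, $uG(\tau u)+\bar uG(\tau\bar u)=G(\tau)+O((u-\frac12)^2)$, uniformly in $\tau$. So the sum of $|I_v|G(\tau|I_v|)$ over the first nodes outside $\mathcal G$ is $G(\tau)+O(\beta)$. Those among these nodes which are not in $\mathcal L$ have total length at most $\sqrt\beta$. □

*Proof of Theorem 4.3.* Since $t\Phi(t)$ is nondecreasing and $G$ is continuous, pointwise convergence is enough.

*Upper bound.* Let $s=2^l\tau/\sigma^2$, $|u-\frac12|\le2^{-l}$ and $0<\eta<1$. Repeat the Jensen argument of Lemma 3.3 through level $l$, drawing $U_v$ from $\mu$ conditioned on $|e_v|\le\eta\sigma2^{|v|-l}$. The divergence from the prior is at most $C2^l\log(2/\eta)$.

For large $l$, the ratios $m_v/|I_v|$ and $2^l|I_v|$ at level $l$ are $1+O(\eta\sigma)$. Hence $\sum|I_v|\log(|I_v|/m_v)\le C\eta^2\sigma^2$. By (3.4) and Lemma 4.6,

$$\limsup_{\sigma\to0}\sigma^{-2}\Phi(\tau/\sigma^2)\le\frac{\Gamma(\tau)+C\log(2/\eta)}\tau+C\eta^2.$$

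Replace $\tau$ by $2^j\tau$, and let $j\to\infty$ and then $\eta\to0$. The right side tends to $G(\tau)$.

*Lower bound: the test.* Fix in turn a small $\beta$, a large $T$ and a small $\sigma$, and let $s\to\infty$. The **size** of an interval $I$ is $\sigma^2s|I|$. Put $k=\lceil4\log_2T\rceil$, and let $\Sigma$ be the restriction of $SS^*$ to the indices $1\le|v|<k$.

The restriction to all $|v|\ge1$ consists of two copies of $\frac12SS^*$, and differs from $\Sigma$ by $O(2^{-k/2})$ in Hilbert–Schmidt norm. Since $\phi'(x)\le x/2$, the Hoffman–Wielandt inequality gives, for $\tau\in[T/3,T]$,

$$\operatorname{tr}\phi(\tau\Sigma)=2\Gamma(\tau/2)+O(1)=\tau G(\tau)+O(\log^2T).$$

For $I$ of size $\tau\in[T/3,T]$, rescale the points in $I$ and form $Y_v=(s|I|)^{-1/2}\sum\chi_v(X_i)$ for $1\le|v|<k$. Let $\ell(I)$ be the log likelihood ratio of $N(0,I)$ to $N(0,I+\tau\Sigma)$, evaluated at $Y$. Say that the interval **passes** if $\ell(I)\ge\tau(G(\tau)-\beta)$ and its number of points is within a factor $1\pm\sqrt\sigma$ of $s|I|$.

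Put $n=\sigma^2s/T$. Cover $[0,1]$ by at most $n$ windows of size $2T$, spaced $T$ apart, the last possibly shorter. A window is **typical** if all its subintervals with size in $[T/3,T]$ pass.

With white noise in place of the centered Poisson process, $\ell(I)$ is a Gaussian polynomial of degree two. It has mean $\operatorname{tr}\phi(\tau\Sigma)$ and variance $O(T)$, and its $L^2$ increments are at most $T^C$ times the square root of the displacement of the endpoints. For such polynomials $\|\cdot\|_p\le(p-1)\|\cdot\|_2$ when $p\ge2$ (Janson (1997, Chapter 5)). A net of polynomial size and Kolmogorov's continuity criterion show that, with probability tending to one as $T\to\infty$, all the $\ell(I)$ in a window are within $T^{2/3}$ of their means.

By Donsker's theorem, for $T$ large and $\sigma$ small, a window is typical with $Q_s$-probability at least $1-\beta/2$. Let $E$ be the event that at most $\beta n$ windows are atypical. Disjoint windows are independent, so $Q_s(E)\to1$.

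*Lower bound: the prior probability of $E$.* Let the root entry $u$ be narrow. Stop the tree at the first cells of size at most $T$, and reveal the entries of this tree, leaves included, one at a time. A cell with a narrow parent has size at least $T/3$. So as long as at most $j$ revealed entries are not narrow, at most $6n+4j$ have been revealed. The probability that $\beta n$ or more are not narrow is therefore at most $2^{10n}\rho^{\beta n}$, which is below $e^{-\sigma^2s\max G}$ for small $\sigma$.

Otherwise, condition on these entries, and fix one of the at most $2^n$ possible sets of atypical windows. Call a leaf **clean** if it and its parent are narrow and it lies in a window outside this set. There are at most $3n$ clean leaves, and their total length is at least $1-5\beta$. All of them must pass, and they do so independently.

For small $\sigma$, a clean leaf of size $\tau$ passes with probability at most

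$$2e^{-\tau(G(\tau)-\beta)}.\tag{4.4}$$

To see this, rescale the leaf to $[0,1]$ and let $F$ be its conditional distribution. With probability tending to one, its first $K=\lceil\log^2\sigma\rceil$ levels are narrow. Then $|F(I)-|I||\le CK\sigma^{0.9}|I|+C(2/3)^K$ for all intervals $I$. Its cells through level $k$ have endpoints within $O(\sigma^{0.9})$ of the dyadic ones, so (4.1) gives $\int\chi_v\,dF=\sigma(S\xi)_v+o(\sigma)$. Given any permitted number of points, $Y$ is therefore asymptotically $N(0,I+\tau\Sigma)$, uniformly in $\tau$ and in the narrow entry of the leaf. Under that law $e^\ell$ has mean one, and (4.4) follows from Markov's inequality.

A clean leaf with $|m_v/|I_v|-1|>\beta$ passes with probability at most $Ce^{-c\beta^2T/\sigma^2}$, because of its count. If such leaves have total length at least $\beta$, the probability that they all pass is below $e^{-\sigma^2s\max G}$.

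If not, the density $g$ of Lemma 4.7 is within $2\beta$ of $1$ outside a set of length $6\beta$, so $\|g-1\|_1\le C\beta$. Multiply the bounds (4.4) and apply Lemma 4.7. Collecting the cases,

$$M_s^u(E)\le C\,2^{4n}\exp\{-\sigma^2s(G(\sigma^2s)-C\sqrt\beta)\}.$$

Since $D(s,u)\ge-Q_s(E)\log M_s^u(E)-\log2$, it follows from (3.4) that $\sigma^{-2}\Phi(\tau/\sigma^2)\ge G(\tau)-C\sqrt\beta-C/T$. As $\beta$ and $1/T$ are arbitrarily small, the proof is complete. □

## 5. Applications.

For regular $P$, let $U^P$ be the array whose barycenters form the SBA of $P$. Its entries lie in a compact subset of $(0,1)$, so it is admissible, with $H(U^P)=0$. The posterior is **consistent** at $P$ if the posterior probability of each weak neighborhood of $P$ tends to one in probability. Write $\operatorname{osc}\Phi=\max\Phi-\min\Phi$.

**Consistency.** The oscillation of $\Phi$ bounds the asymptotic error.

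**Theorem 5.1.** *Let $P$ be regular, with mean in $supp(\mu_0)$. Every weak neighborhood of $\{F:KL(P,F)\le\operatorname{osc}\Phi\}$ has posterior probability tending to one in probability. In particular, if $\Phi$ is constant, the posterior is consistent at $P$.*

*Proof.* Every sequence of sample sizes has a subsequence with a phase $t$. Along it, by Theorem 3.2, the posterior concentrates near the minimizers of $J_t$. Comparison with $U^P$ shows that a minimizer satisfies $KL(P,F_U)\le H(U)\le\operatorname{osc}\Phi$. Finally, $U\mapsto F_U$ is weakly continuous at admissible arrays, since their cells shrink uniformly. □

**Inconsistency at Smooth Densities.** Conversely, any oscillation at all is enough to move the posterior away from the truth.

**Theorem 5.2.** *Suppose $\Phi$ is not constant, and let $P$ have a positive, nonconstant Lipschitz density $f$ on $[0,1]$. For every $\mu_0$, there are a weak neighborhood $V$ of $P$, a constant $c>0$ and a nondegenerate interval $T\subset[1,2]$ such that*

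$$\Pi(F_U\in V\mid X_1,\dots,X_n)\le e^{-cn}$$

*with probability tending to one as $n\to\infty$ through $\bigcup_l2^lT$.*

*Proof.* Assume that the mean of $P$ is in $supp(\mu_0)$, since otherwise there is nothing to prove. It is enough to find one $t$ for which $U^P$ does not minimize $J_t$ on $\mathcal A_0$. Indeed, $J_t(U)$ is lower semicontinuous in $U$, and continuous in $t$ uniformly over admissible $U$. So the gap persists on a closed neighborhood of $U^P$ and a closed interval of phases. Each barycenter is weakly continuous at $P$, and Theorem 3.2 applies.

Suppose then that $U^P$ is a minimizer for every $t$, and let $I_v$ be its cells. Since $f$ is Lipschitz, $P(I_{v0})/P(I_v)=\frac12+O(|I_v|)$. Let $r_k=2^kP(I_v)$ on $I_v$, for $|v|=k$. Then $r_k$ converges uniformly to a function $r$ bounded away from $0$ and $\infty$, and

$$J_t(U^P)=\int\Phi(tr)\,dP,\qquad\int_{I_v}\frac{dP}r=2^{-|v|}.\tag{5.1}$$

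Fix $w\ne\emptyset$. Obtain $U^\epsilon\in\mathcal A_0$ from $U^P$ by changing only the entry at $w$, so that $b_w$ moves by $\epsilon$. The new cells are $\psi(I_v)$, where $\psi(y)=y+\epsilon\Lambda_w(y)$ and $\Lambda_w$ is the tent function on $I_w$ with peak $1$ at $b_w$. By (2.1), the new masses are $P(I_v)(1+O(\epsilon))$, uniformly in $v$. Also

$$P(\psi(I_v))=\int_{I_v}\rho\,dP,\qquad\text{where }\rho=\psi'\,\frac{f\circ\psi}f=1+O(\epsilon).$$

Hence $H(U^\epsilon)=O(\epsilon^2)$. Minimality of $U^P$ then gives, for all $t$,

$$\Delta(t):=\int[\rho\,\Phi(tr\rho)-\Phi(tr)]\,dP\ge-C\epsilon^2.$$

But $\int_1^2\Delta(t)\,dt/t=0$, because $\int\rho\,dP=1$. So $\int_1^2|\Delta(t)|\,dt/t=O(\epsilon^2)$.

Choose a nonzero multiple $\omega$ of $2\pi/\log2$ with $\int_1^2\Phi(t)t^{-i\omega}dt/t\ne0$. The corresponding Fourier coefficient of $\Delta$ shows that

$$\int r^{i\omega}(\rho^{1+i\omega}-1)\,dP=O(\epsilon^2).$$

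Now $(\rho-1)/\epsilon\to(f\Lambda_w)'/f$ boundedly almost everywhere. Therefore

$$\int r^{i\omega}(f\Lambda_w)'\,d\lambda=0\qquad\text{for all }w\ne\emptyset.$$

These tents span a dense subspace, in the $L^1$ norm of the derivative, of the absolutely continuous functions vanishing at $0$, $b_\emptyset$ and $1$. So $r^{i\omega}$ is almost everywhere constant on each side of $b_\emptyset$. Since $r/r_k\to1$ uniformly, $r$ itself is almost everywhere constant on every sufficiently deep cell. By (5.1), the two children of such a cell have equal $P$-mass. That is, its barycenter is its median.

Let $f$ be differentiable at $y$, with $\beta=f'(y)/f(y)$. On a cell of length $\ell$ containing $y$, the barycenter exceeds the midpoint by $\beta\ell^2/12+o(\ell^2)$, and the median exceeds it by $\beta\ell^2/8+o(\ell^2)$. Thus $f'=0$ almost everywhere, a contradiction. □

**Estimation of the Mean.** The error can reach the one functional that the prior was designed to control.

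**Theorem 5.3.** *Suppose $\Phi$ is not constant and $\mu_0$ has full support. Let $P$ have the two-step density $q_\theta$, whose mean is $\theta$. For all sufficiently small $\theta$, there is a neighborhood of $\theta$ to which the posterior distribution of the mean gives probability tending to zero, in probability, along a sequence of sample sizes.*

*Proof.* Let $\gamma=2-\sqrt2$. No positive power of $\gamma$ is rational, so $\log_2\gamma$ is irrational. The set where $\Phi$ is maximal is therefore not invariant under multiplication by $\gamma$. Choose $t$ with $\Phi(\gamma t)<\Phi(t)=\max\Phi$.

If $U_\emptyset=\theta$, then $P$ is uniform on $I_0$, with mass $1-\theta$. Applying (3.3) and Lemma 3.6 to the left subtree gives

$$J_t(U)\ge(1-\theta)\Phi((1-\theta)t),$$

which tends to $\Phi(t)$ as $\theta\to0$.

On the other hand, let $A$ have $b_\emptyset=\gamma\theta$ and $b_1=\theta$, and all other entries $\frac12$. By (2.1), $m_0=\gamma$ and $m_{11}=\bar\gamma^2\theta/(1-\gamma\theta)$. Both $P$ and $F_A$ are uniform on each of $I_0$, $I_{10}$ and $I_{11}$. Hence $H(A)=O(\theta)$, and

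$$J_t(A)\to\gamma\Phi(\gamma t)+\bar\gamma\Phi(\bar\gamma t)<\Phi(t).$$

For small $\theta$, the compact set of minimizers of $J_t$ thus misses $\{U_\emptyset=\theta\}$, and Theorem 3.2 applies. □

**Corollary 5.4.** *There is an $a_0$ such that the following hold for $\mu=\text{Beta}(a,a)$ with $a\ge a_0$.*

(i) *For every $\mu_0$, the posterior of $B_{(\mu_0,\mu)}$ is inconsistent at every positive Lipschitz density on $[0,1]$ other than the uniform.*

(ii) *If $\mu_0$ has full support, the posterior distribution of the mean is inconsistent at some two-step densities.*

*Proof.* Combine Theorems 4.3, 5.2 and 5.3. □

**Remarks.** Part (i) applies even when $\mu_0$ is the point mass at the true mean. The uniform distribution is a real exception to the argument, since by (3.3) its array minimizes every $J_t$. Whether it is always the only minimizer is not decided here.

The error in Corollary 5.4 would be very hard to see in a simulation. Formula (4.2) gives $\operatorname{osc}G<1.5\times10^{-10}$. So by Theorems 4.3 and 5.1, for large $a$ and regular $P$ with mean in $supp(\mu_0)$, the posterior concentrates near distributions within divergence $2\times10^{-10}\sigma^2$ of $P$.

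Theorems 3.2 and 5.1–5.3 apply to uniform $\mu$, and to the power-law and exponential base measures of Hill and Monticino. It is natural to conjecture that $\Phi$ is nonconstant for these as well, but this has not been proved here.

## References

Cairoli, R., *Une inégalité pour martingales à indices multiples et ses applications*, Séminaire de Probabilités IV, Lecture Notes in Math. **124** (1970), 1–27.

Diaconis, P. and Freedman, D., *On the consistency of Bayes estimates*, Ann. Stat. **14** (1986), 1–26.

Fabius, J., *Asymptotic behavior of Bayes' estimates*, Ann. Math. Stat. **35** (1964), 846–856.

Ferguson, T. S., *Prior distributions on spaces of probability measures*, Ann. Stat. **2** (1974), 615–629.

Flajolet, P., Gourdon, X. and Dumas, P., *Mellin transforms and asymptotics: harmonic sums*, Theoret. Comput. Sci. **144** (1995), 3–58.

Freedman, D. A., *On the asymptotic behavior of Bayes' estimates in the discrete case*, Ann. Math. Stat. **34** (1963), 1386–1403.

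Gaffi, F., Lijoi, A. and Prünster, I., *Random probability measures with fixed mean distributions*, Ann. Appl. Probab. **35** (2025).

Ganesh, A. J. and O'Connell, N., *A large-deviation principle for Dirichlet posteriors*, Bernoulli **6** (2000), 1021–1034.

Hill, T. and Monticino, M., *Constructions of random distributions via sequential barycenters*, Ann. Stat. **26** (1998), 1242–1253. Preprint title: *Sequential barycenter arrays and random probability measures*.

James, L. F., *Large sample asymptotics for the two-parameter Poisson–Dirichlet process*, IMS Collections **3** (2008), 187–199.

Janson, S., *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, 1997.

Jara, A. and Sing-Long, C., *Discrete sequential barycenter arrays: representation, approximation, and modeling of probability measures*, arXiv:2512.02249 (2025).

Kessler, D. C., Hoff, P. D. and Dunson, D. B., *Marginally specified priors for non-parametric Bayesian estimation*, J. Roy. Stat. Soc. Ser. B **77** (2015), 35–58.

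Kingman, J. F. C., *The ergodic theory of subadditive stochastic processes*, J. Roy. Stat. Soc. Ser. B **30** (1968), 499–510.
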